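\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\w}{\mathbf{w}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\DeclareMathOperator{\spn}{span}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{Pointwise quadratic liftings of nonlinear PDEs:\\ Existence, undecidability, and an obstruction\\ for viscous compressible flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when a nonlinear partial differential equation can be made quadratic by a smooth pointwise transformation of its state, the lifting on which the Lift \& Learn method depends. For quasilinear systems with at most two spatial derivatives per term and with Noetherian (for example, elementary) coefficients, we construct a cubic lifting in all cases, and a quadratic lifting whenever certain two-forms on the state space vanish. They always vanish in one space dimension. In higher dimensions they can obstruct every pointwise quadratic lifting, however many auxiliary variables are used. We prove that this happens for the compressible Navier-Stokes equations whenever the difference of the two viscosity coefficients depends on temperature, as it does for Sutherland's law under Stokes' hypothesis. For each pointwise map, the residual of all quadratic models on a suitable family of fields then stays bounded away from zero under mesh refinement. We also prove that, for polynomial systems in two space dimensions, the existence of a pointwise quadratic lifting is undecidable and the minimal lifted dimension has no computable bound.
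\end{abstract}

\end{frontmatter}

\section{Introduction}
Quadratic dynamical systems are a convenient target for model reduction, because their projections are cheap to evaluate and can be fit to data by linear least squares~\cite{PW16}. The Lift \& Learn method of Qian, Kramer, Peherstorfer and Willcox~\cite{QKPW20} extends this convenience to other nonlinear partial differential equations (PDEs). It applies a \emph{lifting map} to the simulated state at each node, with the map chosen so that the new variables obey a quadratic PDE. The error analysis of the method assumes that such a map is given. Its existence, its minimal dimension, and its automated discovery are posed as open problems in~\cite{QKPW20}. In this paper, we show that all three questions are governed by an obstruction that has no counterpart for ordinary differential equations (ODEs).

For ODEs the theory is classical; see the survey~\cite{KP25}. Elementary right-hand sides can be made polynomial, and polynomial ones can be made quadratic~\cite{CPSW05,Gu11}. Finding a smallest monomial lifting is NP-hard~\cite{HFS20}, but there is an algorithm for it~\cite{BP21}. The work in~\cite{BIPK24} treats semi-discretized PDEs, with auxiliary variables that may couple different nodes. The closest result to ours is~\cite{OPK26}, which proves that every polynomial PDE of order $h$ in one space dimension has a quadratization of differential order $3h$. Its auxiliary variables contain spatial derivatives of the state. Neither result decides whether a pointwise map, as defined in~\cite{QKPW20}, exists.

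The question matters most in fluid dynamics and combustion. For a perfect gas with constant transport coefficients, the Navier-Stokes equations are quadratic in velocity, pressure and specific volume~\cite{ILD00,BTD16}. More realistic models have resisted. The Arrhenius reactor in~\cite{KW19} is made quadratic at the price of algebraic constraints, and the combustion models in~\cite{SKHW20,QFW22} are learned in variables that make only some of the terms quadratic. The ODE theory suggests that sufficiently many pointwise auxiliary variables would remove the remaining terms. We show that this is true for reaction-diffusion systems with Arrhenius kinetics and false for multidimensional viscous reacting flow.

We work with quasilinear systems in which each term has at most two spatial derivatives. We prove:
\begin{enumerate}
\item that, for Noetherian coefficients, a cubic lifting always exists, and a quadratic lifting exists if the \emph{Jacobian forms} of the system vanish (\Cref{thm: existence}). For parabolic reaction-advection-diffusion systems with constant diffusion matrix, the Noetherian property is also necessary (\Cref{thm: rd});
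\item that, for polynomial systems in two space dimensions, existence of a quadratic lifting is undecidable and the minimal lifted dimension has no computable bound (\Cref{thm: undecidable}); and
\item that, in two or more dimensions, the compressible Navier-Stokes equations have no quadratic lifting if the difference $\lambda-\mu$ of the viscosity coefficients depends on temperature (\Cref{thm: ns}), with a corresponding lower bound on the residual (\Cref{thm: residual}). Among thermally perfect gases with Noetherian laws and $\lambda\not\equiv\mu$, the known constant-coefficient case is the only one that can be lifted to quadratic form (\Cref{thm: classification}).
\end{enumerate}
The negative results concern pointwise maps that are exact on all smooth fields with values in an open set of states. They allow any number of lifted variables, and they allow nonlocal quadratic operators. They do not extend to the more general maps of~\cite{OPK26,QFW22}. In fact, \Cref{thm: existence} also shows that, for Noetherian coefficients, auxiliary variables that are linear in the gradient restore quadratic structure in every space dimension.

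\Cref{sec: setting} fixes the setting. \Cref{sec: existence} gives the constructions and the obstruction. \Cref{sec: decidability} proves undecidability. In \Cref{sec: ns} we apply the obstruction to the Navier-Stokes equations.

\section{Lifting transformations for quasilinear PDEs}\label{sec: setting}
Let $\Omega\subset\R^d$ be a bounded domain containing the origin, and let $\cS\subset\R^{d_s}$ be a nonempty open set of states. A \emph{field} is a smooth map $s:\bar\Omega\to\cS$. We write $\partial_\alpha=\partial/\partial x_\alpha$, and we use subscripts such as $\phi_{s_i}$ for derivatives with respect to the state. The \emph{weight} of a term is the total number of spatial derivatives in it. We consider systems
\begin{align}
\partial_t s=f(s),
\label{eq: pde}
\end{align}
in which each $f_i$ has weight at most two, that is, $f_i$ is a finite sum of terms
\begin{align}
g(s),\qquad g(s)\,\partial_\alpha s_j,\qquad g(s)\,\partial_\alpha\partial_\beta s_j,\qquad g(s)\,\partial_\alpha s_j\,\partial_\beta s_k,
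\label{eq: terms}
\end{align}
with smooth coefficients $g:\cS\to\R$.

\begin{definition}\label{def: lifting}
A smooth map $\cT:\cS\to\R^{d_w}$ with Jacobian $\cJ$ is a \emph{quadratic lifting} of \cref{eq: pde} if
\begin{enumerate}
\item there is a smooth reverse map $\cT^\dagger$, defined near $\cT(\cS)$, with $\cT^\dagger\circ\cT=\mathrm{id}$, and
\item for every field $s$, the lifted field $w=\cT(s)$ satisfies
\begin{align}
\cJ(s)f(s)=c+a(w)+h(w,w),
\label{eq: lifted}
\end{align}
where $c$ is a fixed continuous function, and $a$ and $h$ are fixed linear and bilinear operators that are bounded from $C^k(\bar\Omega;\R^{d_w})$ to $C(\bar\Omega;\R^{d_w})$ for some $k$.
\end{enumerate}
In a \emph{cubic lifting}, a trilinear operator is also allowed.
\end{definition}

This is the notion of~\cite[Definitions 1 and 2]{QKPW20} for smooth maps. We omit the requirement that the derivatives of $\cT$ and $\cT^\dagger$ be bounded; our constructions meet it on every relatively compact subset of $\cS$. The first condition implies that $\cJ$ has full column rank, and the nonexistence proofs use nothing else about $\cT^\dagger$. Both the class of systems and the existence of a lifting are unchanged by a smooth invertible change of state variables.

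For a function $\phi$ on $\cS$, let $\dot\phi=\sum_i\phi_{s_i}f_i$ denote its time derivative. To a map $\cT$ we associate the spaces
\begin{align}
V&=\spn\{1,\cT_1,\ldots,\cT_{d_w}\},\\
\cQ(V)&=\spn\{\partial^\gamma v\;\partial^{\gamma'}v' : v,v'\in V,\ |\gamma|+|\gamma'|\le2\},
\end{align}
where the spans are over $\R$, and $\partial^\gamma v$ is the spatial derivative of $v(s(x))$ with multi-index $\gamma$. If $\dot\phi\in\cQ(V)$ for all $\phi\in V$, then \cref{eq: lifted} holds.

\begin{definition}
Finitely many functions on $\cS$ are \emph{Noetherian} if they are polynomials in smooth functions $z=(z_1,\ldots,z_m)$ on $\cS$, where $z_i=s_i$ for $i\le d_s$ and every $\partial z_j/\partial s_i$ is a polynomial in $z$.
\end{definition}

For this terminology see~\cite{GK98}. The class contains the polynomials and is closed under sums, products, derivatives, reciprocals of nonvanishing functions, exponentials, and logarithms and real powers of positive functions. It therefore contains the Arrhenius and Sutherland laws.

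\section{Constructing and obstructing quadratic liftings}\label{sec: existence}
\Cref{sec: forms} introduces the Jacobian forms. \Cref{sec: construction} constructs liftings, \Cref{sec: necessary} derives necessary conditions, and \Cref{sec: rd} combines the two for reaction-advection-diffusion systems.

\subsection{Jacobian forms}\label{sec: forms}
\begin{definition}
Let $\Phi$ have weight at most two and let $\alpha\neq\beta$. Write the terms of $\Phi$ that contain a factor from $\partial_\alpha s$ and a factor from $\partial_\beta s$ as $\sum_{i,j}C_{ij}(s)\,\partial_\alpha s_i\,\partial_\beta s_j$. The \emph{Jacobian form} of $\Phi$ is the two-form on $\cS$ given by
\begin{align}
\omega^{\alpha\beta}[\Phi]=\sum_{i,j}C_{ij}\,\dd s_i\wedge\dd s_j.
\label{eq: jacobian form}
\end{align}
\end{definition}

The form records the antisymmetric part of $C$, which multiplies the Jacobian determinants $\partial_\alpha s_i\partial_\beta s_j-\partial_\beta s_i\partial_\alpha s_j$. By the chain rule and the symmetry of Hessians, functions $g,v,v'$ of the state satisfy
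\begin{align}
\omega^{\alpha\beta}[g\,\partial_\alpha v\,\partial_\beta v']=g\,\dd v\wedge\dd v',\qquad
\omega^{\alpha\beta}[g\,\partial_\alpha\partial_\beta v]=0.
\label{eq: rules}
\end{align}
In particular, the definition does not depend on the choice of state variables. We abbreviate
\begin{align}
\omega_\phi=\omega^{12}[\dot\phi]=\sum_i\phi_{s_i}\,\omega^{12}[f_i].
\end{align}
We call \cref{eq: pde} \emph{Jacobian-free} if all the forms $\omega^{\alpha\beta}[f_i]$ vanish. This holds when $d=1$. It holds for systems of weight at most one, such as the Euler equations with any equation of state. It also holds if the terms of weight two are sums of diffusion terms $g\,\nabla\cdot(K\nabla v)$ with symmetric $d\times d$ matrices $K(s)$.

\subsection{Construction of liftings}\label{sec: construction}
The usual procedure introduces a new variable for each coefficient that multiplies a derivative, and it need not terminate.

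\begin{example}
Let $\partial_ts=\partial_1^2s+e^{-1/s}$ and $\zeta=1/s$. The equation for $\zeta$ contains $\zeta^2\partial_1^2s$, the equation for $\zeta^2$ contains $\zeta^3\partial_1^2s$, and so on. The chain can be cut by differentiating the auxiliary variables instead of the state, since $\zeta^3\partial_1^2s=2(\partial_1\zeta)^2-\zeta\,\partial_1^2\zeta$.
\end{example}

The next proof does this systematically by means of commutators. The mechanism is similar in spirit to the surjectivity of Gaussian maps in algebraic geometry~\cite{Wahl90}.

\begin{theorem}\label{thm: existence}
Suppose that the coefficients of \cref{eq: pde} are Noetherian.
\begin{enumerate}
\item[(a)] If the system is Jacobian-free, it has a quadratic lifting.
\item[(b)] The system has a cubic lifting.
\item[(c)] There are finitely many variables of the forms $g(s)$ and $g(s)\,\partial_\alpha v(s)$, including the components of $s$, that satisfy a closed quadratic PDE.
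\end{enumerate}
In each case the lifted PDE has constant coefficients and order at most two in the lifted variables.
\end{theorem}

\begin{proof}
Each $\dot z_j=\sum_i(\partial z_j/\partial s_i)f_i$ is a polynomial in $z$ and its spatial derivatives. Choose $N\ge2$ such that these polynomials have degree at most $N-1$, where differentiated factors count toward the degree. Let the components of $\cT$ be the monomials in $z$ of degree $1,\ldots,N$. They include $s$, so a coordinate projection is a reverse map. For $\phi\in V$, the polynomial $\dot\phi$ has degree at most $2N-2$.

For (a), set $E_{ij}=\partial_\alpha z_i\,\partial_\beta z_j+\partial_\beta z_i\,\partial_\alpha z_j$, where $\alpha=\beta$ is allowed. Since the system is Jacobian-free, $\dot\phi$ is a linear combination of terms
\begin{align}
g,\qquad g\,\partial_\alpha z_i,\qquad g\,E_{ij},\qquad g\,\partial_\alpha\partial_\beta z_i
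\label{eq: four types}
\end{align}
of degree at most $2N-2$, with $g$ a monomial in $z$. We show that each lies in $\cQ(V)$. Factor $g=g_1g_2$, with both factors of degree at most $N-1$, and of degree at most $N-2$ for the third type. This settles the first type. With $P=\partial_\alpha\partial_\beta$, the product rule gives
\begin{align}
g\,\partial_\alpha z_i&=g_1\,\partial_\alpha(z_ig_2)-z_ig_1\,\partial_\alpha g_2,\label{eq: comm1}\\
g\,E_{ij}&=g_1P(z_iz_jg_2)-z_ig_1P(z_jg_2)-z_jg_1P(z_ig_2)+z_iz_jg_1Pg_2,\label{eq: comm2}\\
g\,Pz_i&=g_1P(z_ig_2)-z_ig_1Pg_2-\sum_jg_1\frac{\partial g_2}{\partial z_j}E_{ij}.\label{eq: comm3}
\end{align}
The right sides of \cref{eq: comm1,eq: comm2} lie in $\cQ(V)$ by the degree bounds. So does that of \cref{eq: comm3}, because its last sum consists of terms of the third type.

For (b), use the same map. The only further terms are $(g\,\partial_\alpha z_i)\,\partial_\beta z_j$, and \cref{eq: comm1} makes them cubic.

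For (c), call a monomial in $z$ and its derivatives \emph{short} if it has weight at most one and degree at most $N$. Take the nonconstant short monomials as variables. Their time derivatives consist of monomials $M$ of weight at most three and degree at most $2N-2$. Suppose first that $M$ contains only first derivatives. If it contains at most two, it is a product of two short monomials. If it contains three, write $M=g_1g_2\,\partial_\alpha z_i$, where $g_1$ and $g_2$ have weight one and degree at most $N-1$, and use \cref{eq: comm1}. Otherwise $M$ has exactly one factor $\partial^\gamma\partial_\alpha z_i$ with $1\le|\gamma|\le2$. Deleting $\partial^\gamma$ leaves a product $g_1g_2$ of short monomials, with the factor $\partial_\alpha z_i$ in $g_2$. The difference $M-g_1\partial^\gamma g_2$ consists of monomials of the same weight and degree as $M$ with more differentiated factors. Downward induction on the number of such factors completes the proof.
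\end{proof}

\subsection{Necessary conditions}\label{sec: necessary}
We first show that nothing is gained from nonlocal operators, variable coefficients, or higher derivatives in \cref{eq: lifted}.

\begin{lemma}\label{lem: local}
If $\cT$ is a quadratic lifting, then $\dot\phi\in\cQ(V)$ for every $\phi\in V$.
\end{lemma}

\begin{proof}
By \cref{eq: lifted}, the value of $\dot\phi$ at $x=0$ is $B(\tilde w,\tilde w)$, where $\tilde w=(1,\cT(s))$ and $B$ is a bounded bilinear form on $C^k(\bar\Omega;\R^{1+d_w})$. Let $s$ be any polynomial of degree at most two in $x$ with $s(0)\in\cS$. For small $\delta>0$, the map $x\mapsto s(\delta x)$ is a field, and its lift satisfies
\begin{align}
\tilde w(\delta x)=\sum_{|\gamma|\le2}\delta^{|\gamma|}\frac{x^\gamma}{\gamma!}\,\partial^\gamma\tilde w(0)+O(\delta^3)\quad\text{in }C^k.
\end{align}
For this field, the value of $\dot\phi$ at the origin is therefore
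\begin{align}
\sum_{|\gamma|+|\gamma'|\le2}\delta^{|\gamma|+|\gamma'|}B_{\gamma\gamma'}\big(\partial^\gamma\tilde w(0),\partial^{\gamma'}\tilde w(0)\big)+O(\delta^3),
\end{align}
with bilinear forms $B_{\gamma\gamma'}$ on $\R^{1+d_w}$ that do not depend on $s$. The same value equals $\Phi_0+\delta\Phi_1+\delta^2\Phi_2$, where $\Phi_j$ is the part of $\dot\phi$ of weight $j$, evaluated on $s$ at the origin. The values of $s$ and its first two derivatives there are arbitrary, so comparing powers of $\delta$ proves the claim.
\end{proof}

\begin{lemma}\label{lem: closed}
If $\cT$ is a quadratic lifting and $\phi\in V$, then
\begin{align}
\omega_\phi=\sum_{i,j}c_{ij}\,\dd\cT_i\wedge\dd\cT_j
\label{eq: wedge}
\end{align}
for some constants $c_{ij}$. In particular, $\dd\omega_\phi=0$.
\end{lemma}

\begin{proof}
Apply \cref{eq: rules} to the representation given by \Cref{lem: local}.
\end{proof}

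The condition $\dd\omega_\phi=0$ is a linear PDE on the state space that \emph{each} lifted variable must satisfy. Adding further variables does not relax it.

\begin{example}
On $\cS=(-1,1)^3$, consider $\partial_ts_1=\partial_ts_2=0$ and $\partial_ts_3=s_3\,\partial_1s_1\,\partial_2s_2$. Here $\omega_\phi=s_3\phi_{s_3}\,\dd s_1\wedge\dd s_2$. If this form is closed, then $s_3\phi_{s_3}$ is independent of $s_3$, and it is zero because it vanishes at $s_3=0$. No lifted variable can depend on $s_3$, so this cubic system has no quadratic lifting.
\end{example}

\subsection{Reaction-advection-diffusion systems}\label{sec: rd}
For semilinear parabolic systems of the following form, the existence question has a complete answer.

\begin{theorem}\label{thm: rd}
Let $D$ be a constant matrix whose eigenvalues have positive real parts. In any space dimension, the system
\begin{align}
\partial_ts=D\Delta s+\sum_\alpha B_\alpha(s)\,\partial_\alpha s+r(s)
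\end{align}
has a quadratic lifting if and only if the entries of $r$ and of the matrices $B_\alpha$ are Noetherian.
\end{theorem}

\begin{proof}
Sufficiency follows from \Cref{thm: existence}(a). Conversely, let $\cT$ be a quadratic lifting, let $\{v_i\}$ be a basis of $V$, and let $\phi\in V$. In \Cref{lem: local}, the terms with two $x_1$-derivatives give
\begin{align}
\phi_s^\top D\,\partial_1^2s=\sum_{i,j}\big(c_{ij}\,v_i\,\partial_1^2v_j+c'_{ij}\,\partial_1v_i\,\partial_1v_j\big),
\label{eq: rd identity}
\end{align}
where $\phi_s$ is the gradient of $\phi$. Comparing the coefficients of $\partial_1^2s$ shows that $\phi_s^\top D\,\partial_1s=\sum c_{ij}v_i\,\partial_1v_j$. Differentiate this in $x_1$ and subtract \cref{eq: rd identity} to obtain
\begin{align}
(\partial_1s)^\top\phi_{ss}D\,\partial_1s=\sum_{i,j}(c_{ij}-c'_{ij})\,\partial_1v_i\,\partial_1v_j.
\end{align}
Thus the entries of $\phi_{ss}D+D^\top\phi_{ss}$ are polynomials in the entries of $\cJ$. The map $X\mapsto XD+D^\top X$ is invertible, so the same is true of the Hessian $\phi_{ss}$. The algebra generated by the entries of $s$, $\cT$ and $\cJ$ and by $1/\det(\cJ^\top\cJ)$ is therefore closed under differentiation. By \Cref{lem: local}, it contains the entries of $\cJ r$ and $\cJ B_\alpha$. Multiplying by $(\cJ^\top\cJ)^{-1}\cJ^\top$ shows that it contains those of $r$ and $B_\alpha$.
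\end{proof}

\section{Decidability analysis}\label{sec: decidability}
This section shows that no algorithmic criterion can cover all systems with Jacobian terms. \Cref{sec: machines} encodes a computation in linear functional equations, and \Cref{sec: reduction} turns these into the condition $\dd\omega_\phi=0$. The encoding of counters by prime powers is that of Minsky and Conway~\cite{Minsky67,Conway72}. Generating functions were used for the Collatz iteration in~\cite{BM94}, and undecidability for power series solutions of linear PDEs appears in~\cite{DL84}.

\subsection{Counter machines and split systems}\label{sec: machines}
A \emph{counter machine} has finitely many counters, initially zero, and finitely many states. These include an initial state and two halting states, $\mathrm{acc}$ and $\mathrm{rej}$. Every non-halting state $q$ carries either an \emph{increment} (add one to counter $i$ and go to $q'$) or a \emph{test} (if counter $i$ is positive, subtract one and go to $q'$; otherwise go to $q''$). We use the classical fact that no algorithm halts on every machine, answers ``yes'' on all machines that accept, and answers ``no'' on all machines that reject~\cite{Minsky67,Rogers67}.

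A \emph{split system} is a finite system of equations
\begin{align}
\sum_i\big(P_{ji}(y_1)+Q_{ji}(y_2)\big)F_i(y_1,y_2)=c_j(y_1)
\label{eq: split}
\end{align}
for unknown functions $F_i$ on $(-1,1)^2$, where $P_{ji},Q_{ji},c_j$ are polynomials with rational coefficients. Some unknowns may be required to depend only on $y_1$ or only on $y_2$, and one unknown $F_*$ is marked. The \emph{rank} of a function is the least number of products $G(y_1)G'(y_2)$ of smooth functions that sum to it.

\begin{lemma}\label{lem: machine}
From a counter machine one can compute a split system with the following properties. If the machine rejects, there is no smooth solution. If it accepts after $T$ steps, there is a polynomial solution, and $F_*$ has rank at least $2^T$ in every smooth solution.
\end{lemma}

\begin{proof}
Assign distinct odd primes $p_i$ to the counters. Represent the state $q$ with counter values $n_i$ at time $t$ by the pair $(q,N)$, where $N=2^t\prod_ip_i^{n_i}$. Let $p$ be the prime of the counter used by $q$. An increment maps $(q,N)$ to $(q',2pN)$. A test maps it to $(q',2N/p)$ if $p$ divides $N$, and to $(q'',2N)$ otherwise. We use these rules for all $N\ge1$.

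Introduce a function $F_q(y)$ of one variable for each state. For each test state, also introduce $F_{q,0},\ldots,F_{q,p-1}$ and the equation
\begin{align}
F_q(y)=\sum_{k=0}^{p-1}y^kF_{q,k}(y^p).
\label{eq: residues}
\end{align}
An increment state \emph{sends} $F_q(y^{2p})$ to $q'$. A test state sends $F_{q,0}(y^2)$ to $q'$ and $F_q(y^2)-F_{q,0}(y^{2p})$ to $q''$. Require each $F_q(y)$ to equal the sum of the functions sent to $q$, plus $y$ if $q$ is initial. Finally, require $F_{\mathrm{rej}}=0$.

Consider a smooth solution, and let $F_q[N]$ be the $N$-th Taylor coefficient of $F_q$ at zero. \Cref{eq: residues} gives $F_{q,0}[N]=F_q[pN]$. Hence, for $N\ge1$, $F_q[N]$ is the sum of the coefficients belonging to the pairs that map to $(q,N)$, plus one if $(q,N)$ is the initial pair. Each step raises the exponent of $2$ in $N$ by one. Induction on this exponent shows that $F_q[N]=1$ if the computation visits $(q,N)$, and $F_q[N]=0$ otherwise. If the machine rejects, this contradicts $F_{\mathrm{rej}}=0$. If it accepts after $T$ steps, then $F_{\mathrm{acc}}$ has Taylor series $F_{\mathrm{acc}}(0)+y^{N_*}$ with $N_*\ge2^T$. In that case the sums of $y^N$ over the visited pairs $(q,N)$ give a polynomial solution.

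To obtain a split system, regard the unknowns above as functions of $y_2$. For each expression $F(y^k)$ that occurs, including $k=1$, introduce unknowns $F^{(k)}(y_1)$ and $H(y_1,y_2)$ and the equation
\begin{align}
F^{(k)}(y_1)-F(y_2)=(y_1^k-y_2)H(y_1,y_2).
\end{align}
Setting $y_2=y_1^k$ gives $F^{(k)}(y_1)=F(y_1^k)$. Conversely, if $F$ is a polynomial, this choice of $F^{(k)}$ gives a polynomial $H$. Now write the earlier equations in the variable $y_1$, using the $F^{(k)}$. Mark the unknown $H$ belonging to $F_{\mathrm{acc}}$ and $k=1$. In the accepting case, its Taylor series is $\sum_{i+j=N_*-1}y_1^iy_2^j$. The matrix of these coefficients has rank $N_*$, so $H$ has rank at least $N_*$.
\end{proof}

\subsection{From split systems to PDEs}\label{sec: reduction}
\begin{lemma}\label{lem: reduction}
From a split system one can compute a system of the form \cref{eq: pde}, with $d=2$, $\cS=(-1,1)^{d_s}$ and coefficients in $\mathbb{Q}[s]$, such that:
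\begin{enumerate}
\item[(a)] if the split system has a polynomial solution, then the PDE has a quadratic lifting with $\cT$ and $\cT^\dagger$ polynomial;
\item[(b)] if the PDE has a quadratic lifting of dimension $d_w$, then the split system has a smooth solution in which $F_*$ has rank at most $d_w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Introduce a function $g_0(y)$ and, for each $F_i$, two potentials $G_i(y)$ and $G_i'(y)$. Require the following one-forms to be closed:
\begin{enumerate}
\item[(i)] $g_0\,\dd y_1$ and $g_0\,\dd y_2$;
\item[(ii)] $G_i\,\dd y_2+G_i'\,\dd y_1$, for each $i$;
\item[(iii)] $G_i\,\dd y_1$ if $F_i$ is to depend only on $y_1$, and $G_i'\,\dd y_2$ if it is to depend only on $y_2$;
\item[(iv)] $g_0\,y_2\,c_j\,\dd y_1+\sum_i(G_iQ_{ji}\,\dd y_2-G_i'P_{ji}\,\dd y_1)$, for each $j$.
\end{enumerate}
Condition (i) says that $g_0$ is constant. Condition (ii) says that $\partial G_i/\partial y_1=\partial G_i'/\partial y_2$; call this function $F_i$. Condition (iii) implies the required dependence of $F_i$, and (iv) is \cref{eq: split} with right side $g_0c_j$. Conversely, a polynomial solution of the split system gives a polynomial solution of (i)--(iv) with $g_0=1$, $G_i=\int_0^{y_1}F_i\,\dd y_1$ and $G_i'=\int_0^{y_2}F_i\,\dd y_2$. We add two functions $g_2,g_3$, which occur nowhere else, and also require closedness of
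\begin{enumerate}
\item[(v)] $g_2\,\dd y_1$ and $g_3\,\dd y_2$.
\end{enumerate}
List all these functions as $g_0,\ldots,g_L$, where $g_1$ is the potential with $\partial g_1/\partial y_1=F_*$. Conditions (i)--(v) become
\begin{align}
\dd\Big(\sum_{l=0}^Lg_l\,\eta_{jl}\Big)=0,\qquad j=1,\ldots,J,
\label{eq: closed system}
\end{align}
with polynomial one-forms $\eta_{jl}$ in $y$. By inspection, $\eta_{jl}$ is closed for $l\ge1$, so $\eta_{jl}=\dd\psi_{jl}$ for a polynomial $\psi_{jl}$.

The state of the PDE is $(y_1,y_2,b_1,\ldots,b_J,z_0,\ldots,z_L)$, and its equations are
\begin{align}
\partial_ty=0,\qquad\partial_tb=0,\qquad
\partial_tz_l=\sum_{j=1}^J\eta_{jl}(\partial_1y)\,\partial_2b_j+\delta_{l1}\,z_2z_3.
\label{eq: machine pde}
\end{align}
Here $\eta_{jl}(\partial_1y)$ is the one-form at $y$ applied to the vector $\partial_1y$, and $\delta_{l1}$ is the Kronecker delta.

For (a), take a polynomial solution of \cref{eq: closed system} with $g_0=1$ and $g_2=g_3=0$, and write $\sum_lg_l\eta_{jl}=\dd\psi_j$ with $\psi_j$ polynomial. As lifted variables take $b$, $z_1,\ldots,z_L$, the function $v=\sum_lg_l(y)z_l$, the monomials in $y$ of degree $1,\ldots,K$, and the products $y_1^kz_2$ and $y_2^kz_3$ for $k<K$. Here $K\ge1$ exceeds the degrees of $g_1$, $\psi_j$ and $\psi_{jl}$. The relation $z_0=v-\sum_{l\ge1}g_lz_l$ gives a polynomial reverse map. For $l\ge1$, $\dot z_l$ is quadratic because $\eta_{jl}(\partial_1y)=\partial_1\psi_{jl}$. Next,
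\begin{align}
\dot v=\sum_j\partial_1\psi_j\,\partial_2b_j+g_1(y)\,z_2z_3
\end{align}
is quadratic, since its last term is a combination of products $(y_1^kz_2)(y_2^{k'}z_3)$. Finally, the time derivative of $y_1^kz_2$ is $(k+1)^{-1}\partial_1(y_1^{k+1})\,\partial_2b_j$, where $j$ is the index of the first form in (v). The variables $y_2^kz_3$ are treated in the same way.

For (b), let $\phi\in V$. By \Cref{lem: closed}, the form
\begin{align}
\omega_\phi=\sum_j\Big(\sum_l\phi_{z_l}\eta_{jl}\Big)\wedge\dd b_j
\end{align}
is closed. The coefficients of $\dd y_1\wedge\dd y_2\wedge\dd b_j$ in $\dd\omega_\phi$ show that, for fixed $(b,z)$, the functions $g_l=\phi_{z_l}$ solve \cref{eq: closed system}. In particular, $\phi_{z_2}$ is independent of $y_2$ and $\phi_{z_3}$ is independent of $y_1$. The coefficient of $\dd z_3\wedge\dd y_1\wedge\dd b_j$, with $j$ the index of the first form in (v), gives $\phi_{z_2z_3}=0$.

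Since $\cJ$ has full column rank, we may choose $\phi\in V$ with $\phi_{z_0}(0)=1$. On the slice $b=0$, $z=0$ we then have $g_0=1$, and we obtain a smooth solution of the split system. The terms of weight zero in \Cref{lem: local} give
\begin{align}
z_2z_3\,\phi_{z_1}=\sum_{i,k=0}^{d_w}c_{ik}\cT_i\cT_k,\qquad\cT_0=1,\quad c_{ik}=c_{ki}.
\end{align}
Differentiate in $z_2$ and $z_3$ and restrict to the slice. The mixed derivatives of the $\cT_i$ vanish, so
\begin{align}
g_1=2\sum_{i=1}^{d_w}\frac{\partial\cT_i}{\partial z_2}\,\Big(\sum_{k=1}^{d_w}c_{ik}\frac{\partial\cT_k}{\partial z_3}\Big).
\end{align}
Each summand is a function of $y_1$ times a function of $y_2$. Hence $g_1$ has rank at most $d_w$, and so does $F_*=\partial g_1/\partial y_1$.
\end{proof}

\begin{theorem}\label{thm: undecidable}
Consider systems of the form \cref{eq: pde} with $d=2$, arbitrary $d_s$, $\cS=(-1,1)^{d_s}$, and coefficients in $\mathbb{Q}[s]$.
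\begin{enumerate}
\item[(a)] No algorithm decides whether such a system has a quadratic lifting.
\item[(b)] No total computable function of the system bounds the minimal $d_w$ for all systems that have a quadratic lifting.
\end{enumerate}
Both statements also hold if only polynomial lifting maps are allowed.
\end{theorem}

\begin{proof}
\Cref{lem: machine,lem: reduction} assign a PDE to each counter machine. If the machine accepts, the PDE has a polynomial quadratic lifting. If it rejects, the PDE has no quadratic lifting. A decision procedure would separate these two classes of machines, which proves (a). If the machine accepts after $T$ steps, every quadratic lifting has $d_w\ge2^T$. A computable bound on the minimal $d_w$ would thus bound $T$, and acceptance could be decided by simulation. This proves (b).
\end{proof}

\section{Application to the compressible Navier-Stokes equations}\label{sec: ns}
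\Cref{sec: ns statement} states the equations and computes their Jacobian forms. \Cref{sec: ns nonexistence} proves nonexistence, \Cref{sec: ns classification} classifies the thermally perfect gases that can be lifted, and \Cref{sec: ns residual} bounds the residual of discrete quadratic models from below.

\subsection{Problem statement and Jacobian forms}\label{sec: ns statement}
The state is $s=(\rho,u,\eps,Y)$. Here $\rho>0$ is the density, $u\in\R^d$ is the velocity, $\eps$ is the internal energy per unit volume including chemical energy, and $Y$ is a possibly empty vector of independent mass fractions. The equations are
\begin{subequations}\label{eq: ns}
\begin{align}
\partial_t\rho&=-\nabla\cdot(\rho u),\\
\partial_tu&=-u\cdot\nabla u+\rho^{-1}(\nabla\cdot\tau-\nabla p),\\
\partial_t\eps&=-\nabla\cdot(\eps u)-p\,\nabla\cdot u+\tau:\nabla u-\nabla\cdot q,\\
\partial_tY_i&=-u\cdot\nabla Y_i-\rho^{-1}\nabla\cdot j_i+r_i,
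\end{align}
\end{subequations}
with $\tau=\mu(\nabla u+\nabla u^\top)+\lambda(\nabla\cdot u)\,\mathrm{Id}$. The pressure $p$, the viscosities $\mu,\lambda$, the reaction rates $r_i$ and the temperature $\theta$ are smooth functions of $(\rho,\eps,Y)$, with $\theta_\eps>0$. The fluxes $q$ and $j_i$ are linear combinations of $\nabla\rho$, $\nabla\eps$ and the $\nabla Y_k$, with scalar coefficients that depend smoothly on the state. The open set $\cS$ may be arbitrarily small. A subscript $\eps$ always denotes the derivative at fixed $(\rho,u,Y)$. Set
\begin{align}
\chi=\lambda-\mu.
\end{align}
Under Stokes' hypothesis, $\chi=-\frac53\mu$.

Let $d\ge2$. The only terms that contribute to $\omega^{12}$ are
\begin{align*}
\partial_2\mu\,\partial_1u_2+\partial_1\lambda\,\partial_2u_2&\quad\text{in }(\nabla\cdot\tau)_1,\\
\partial_1\mu\,\partial_2u_1+\partial_2\lambda\,\partial_1u_1&\quad\text{in }(\nabla\cdot\tau)_2,\\
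2\mu\,\partial_1u_2\,\partial_2u_1+2\lambda\,\partial_1u_1\,\partial_2u_2&\quad\text{in }\tau:\nabla u.
\end{align*}
By \cref{eq: rules},
\begin{align}
\omega_\phi=\rho^{-1}\dd\chi\wedge(\phi_{u_1}\dd u_2-\phi_{u_2}\dd u_1)+2\chi\,\phi_\eps\,\dd u_1\wedge\dd u_2.
\label{eq: ns form}
\end{align}
The analogous formula holds for every pair of directions, so the system is Jacobian-free if $\chi\equiv0$. For Noetherian coefficients, \Cref{thm: existence} thus gives a cubic lifting for every $d$, and a quadratic lifting if $d=1$ or $\chi\equiv0$.

\subsection{Nonexistence of quadratic liftings}\label{sec: ns nonexistence}
\begin{theorem}\label{thm: ns}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] If $\chi_\eps\neq0$ at some state in $\cS$, then \cref{eq: ns} has no quadratic lifting.
\item[(b)] If \cref{eq: ns} has a quadratic lifting, then near every state with $\chi\neq0$ the rates $r_i$ are rational functions of $\eps$ for fixed $(\rho,Y)$.
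\end{enumerate}
\end{theorem}

\begin{proof}
For (a), there is a state at which both $\chi_\eps$ and $\chi$ are nonzero. Near it we use $(\rho,u,\chi,Y)$ as coordinates, and we work on a coordinate box on which $\chi\ne0$. Suppose that $\cT$ is a quadratic lifting. The form in \cref{eq: ns form} is closed and contains no $\dd\rho$, so its coefficients do not depend on $\rho$. That is, for every $\phi\in V$,
\begin{align}
\phi_{u_1}/\rho,\quad\phi_{u_2}/\rho\quad\text{and}\quad\chi\phi_\eps\quad\text{are independent of $\rho$ at fixed $(u,\chi,Y)$.}
\label{eq: rho independence}
\end{align}
On the other hand, the coefficient of $\dd u_1\wedge\dd u_2$ in \cref{eq: wedge} gives
\begin{align}
2\chi\phi_\eps=\sum_{i,j}c_{ij}\Big(\frac{\partial\cT_i}{\partial u_1}\frac{\partial\cT_j}{\partial u_2}-\frac{\partial\cT_i}{\partial u_2}\frac{\partial\cT_j}{\partial u_1}\Big).
\end{align}
By \cref{eq: rho independence}, the left side is independent of $\rho$, while the right side is $\rho^2$ times a function independent of $\rho$. Both sides must vanish. Hence $\cT_\eps=0$ on the box, which contradicts the full column rank of $\cJ$.

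For (b), part (a) gives $\chi_\eps\equiv0$. In the coordinates $(\rho,u,\eps,Y)$, the coefficient of $\dd\eps\wedge\dd u_1\wedge\dd u_2$ in $\dd\omega_\phi$ is then $2\chi\phi_{\eps\eps}$. So $\cT$ is affine in $\eps$ on every box on which $\chi\neq0$. The terms of weight zero in \Cref{lem: local} show that $\cT_Yr$ is a quadratic polynomial in $\cT$, and hence a polynomial in $\eps$. The matrix $\cT_Y$ is affine in $\eps$ and has full column rank. Solving for $r$ gives the claim.
\end{proof}

Under Stokes' hypothesis, part (a) excludes Sutherland's law and every nonconstant power law $\mu\propto\theta^k$, whatever the equation of state. Part (b) excludes Arrhenius kinetics even when the viscosity is a positive constant. Indeed, suppose that $\eps$ is a polynomial in $\theta$ for fixed $(\rho,Y)$, and that one rate is $r_i=A(\rho,Y)\,\theta^ke^{-\theta_a/\theta}$ with $A\neq0$ and $\theta_a\neq0$. The logarithmic derivative $k/\theta+\theta_a/\theta^2$ has a double pole, so $r_i$ is not rational in $\theta$, and therefore not rational in $\eps$.

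\subsection{Classification of thermally perfect gases}\label{sec: ns classification}
Now consider a single species with
\begin{align}
p=R_g\rho\theta,\quad\eps=\rho\,e(\theta),\quad q=-\kappa(\theta)\nabla\theta,\quad\mu=\mu(\theta),\quad\lambda=\lambda(\theta),
\label{eq: perfect}
\end{align}
where $R_g>0$ and $c_v=e'>0$. Let $\cS$ be a box in the variables $(\rho,u,\theta)$.

\begin{theorem}\label{thm: classification}
Let $d\ge2$ and let $e,\kappa,\mu,\lambda$ be Noetherian functions of $\theta$. Then \cref{eq: ns} with \cref{eq: perfect} has a quadratic lifting if and only if either $\lambda\equiv\mu$, or all of $c_v,\kappa,\mu,\lambda$ are constant.
\end{theorem}

\begin{proof}
If $\lambda\equiv\mu$, apply \Cref{thm: existence}(a) in the variables $(\rho,u,\theta)$. If the four coefficients are constant, we have the known specific volume formulation~\cite{ILD00,BTD16}. With $\zeta=1/\rho$, it reads
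\begin{align*}
\partial_t\zeta&=-u\cdot\nabla\zeta+\zeta\,\nabla\cdot u,\\
\partial_tu&=-u\cdot\nabla u+\zeta(\nabla\cdot\tau-\nabla p),\\
\partial_tp&=-\nabla\cdot(pu)+\frac{R_g}{c_v}\,(\tau:\nabla u-p\,\nabla\cdot u)+\frac{\kappa}{c_v}\Delta(p\zeta).
\end{align*}

Conversely, let $\cT$ be a quadratic lifting and let $\chi\not\equiv0$. By \Cref{thm: ns}(a), $\chi$ is a nonzero constant. Noetherian functions of one variable are analytic, because their generators solve a polynomial ODE. It therefore suffices to show that $c_v$, $\kappa$ and $\mu$ are constant on a small box in $(\rho,u,\eps)$. On this box, closedness of $\omega_\phi=2\chi\phi_\eps\,\dd u_1\wedge\dd u_2$ gives
\begin{align}
\phi=b_\phi(u)\,\eps+g_\phi(\rho,u)\qquad\text{for all }\phi\in V.
\label{eq: affine}
\end{align}
Let $\partial_\eps$ act on the coefficients of the terms in \cref{eq: terms}. This operation commutes with spatial derivatives. By \Cref{lem: local} and \cref{eq: affine}, $\partial_\eps^2\dot\phi$ is a combination of products $\partial^\gamma b_v\,\partial^{\gamma'}b_{v'}$ with $v,v'\in V$. Hence
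\begin{align}
\text{every coefficient of $\partial_\eps^2\dot\phi$ is independent of $(\rho,\eps)$.}
\label{eq: second derivative}
\end{align}

The coefficients of the terms $\partial_1u_1$, $(\partial_2u_1)^2$, $\partial_2^2\eps$ and $\partial_2^2\rho$ in $\dot\phi$ are, respectively,
\begin{align}
-\rho\phi_\rho-u_1\phi_{u_1}-b_\phi(\eps+p),\qquad b_\phi\mu,\qquad b_\phi\kappa\theta_\eps,\qquad b_\phi\kappa\theta_\rho.
\end{align}
Since $\cT_\eps\neq0$, some $b_\phi$ is not identically zero. By \cref{eq: second derivative}, the second $\eps$-derivatives of $p$, $\mu$, $\kappa\theta_\eps$ and $\kappa\theta_\rho$ are constant. They are also homogeneous of negative degree in $(\rho,\eps)$, because $\theta$ is a function of $\eps/\rho$. So they vanish. As $p_\eps=R_g/c_v$, it follows that $c_v$ is constant, with
\begin{align}
\theta_\eps=\frac1{c_v\rho},\qquad\theta_\rho=-\frac{\eps}{c_v\rho^2}.
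\end{align}
The other three conditions now read $\mu''=0$, $\kappa_{\eps\eps}=0$ and $(\eps\kappa)_{\eps\eps}=0$. Thus $\kappa$ and $\mu'$ are constant.

Suppose that $\mu'\neq0$, and let $\phi\in V$ be arbitrary. For $\alpha\neq\beta$, the coefficient of $\partial_\beta^2u_\alpha$ in $\dot\phi$ is $\mu\phi_{u_\alpha}/\rho$. Its second $\eps$-derivative is $2\mu'(b_\phi)_{u_\alpha}/(c_v\rho^2)$, so \cref{eq: second derivative} forces every $b_\phi$ to be constant. By \Cref{lem: local}, $\partial_\eps\dot\phi$ is then a linear combination of the expressions $\partial^\gamma v$ with $v\in V$. Its part with two $x_2$-derivatives equals $\partial_2^2v$ for a single $v\in V$. Comparing the coefficients of $\partial_2^2\rho$ and of $\partial_2\rho\,\partial_2u_1$ gives
\begin{align}
v_\rho=-\frac{b_\phi\kappa}{c_v\rho^2},\qquad
2v_{\rho u_1}=\partial_\eps\Big(\frac{\phi_{u_1}\mu'\theta_\rho}{\rho}\Big)=-\frac{\mu'\phi_{u_1}}{c_v\rho^3}.
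\end{align}
The first identity implies $v_{\rho u_1}=0$, so the second gives $\phi_{u_1}=0$ for all $\phi\in V$. This contradicts the full column rank of $\cJ$. Hence $\mu$ is constant, and so is $\lambda=\mu+\chi$.
\end{proof}

\subsection{A lower bound on the residual}\label{sec: ns residual}
When a quadratic lifting exists, \cite[Theorem 1]{QKPW20} bounds the least-squares residual in terms of discretization and projection errors. \Cref{thm: ns} alone leaves open whether dense matrices, fit separately on each mesh and with unrestricted norms, could still drive the residual to zero. We now rule this out. The proof uses the familiar fact that low-order correlations cannot detect handedness; see~\cite{CSH23} for an instance in another field.

Given nodes $x^{(1)},\ldots,x^{(n)}\in\bar\Omega$ and a field $s$, let $\bar\w,\bar\w'\in\R^{nd_w}$ collect the nodal values of $\cT(s)$ and of $\cJ(s)f(s)$.

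\begin{theorem}\label{thm: residual}
Consider \cref{eq: ns} with $d\ge2$ and $\chi_\eps\not\equiv0$. Let $\cT:\cS\to\R^{d_w}$ be any $C^1$ map whose Jacobian has full column rank. There are a probability measure $\pi$ on a compact family of fields and a continuous function $I:\bar\Omega\to\R^{d_w}$ with $I(0)\neq0$ such that
\begin{align}
\int\frac1n\big\|\mathbf{c}+\A\bar\w+\bH(\bar\w\otimes\bar\w)-\bar\w'\big\|_2^2\,\dd\pi\ \ge\ \frac1n\sum_{l=1}^n\|I(x^{(l)})\|_2^2
\label{eq: residual}
\end{align}
for all $n$, all nodes, and all $\mathbf{c}\in\R^{nd_w}$, $\A\in\R^{nd_w\times nd_w}$ and $\bH\in\R^{nd_w\times n^2d_w^2}$.
\end{theorem}

\begin{proof}
We construct a finite signed measure $\nu$ on fields that annihilates every polynomial of degree at most two in $\bar\w$, for every set of nodes, while
\begin{align}
I(x)=\int\big(\cJ(s)f(s)\big)(x)\,\dd\nu
\end{align}
is nonzero at the origin. After normalizing $\nu$ so that $\pi=|\nu|$ is a probability measure, \cref{eq: residual} follows from the Cauchy-Schwarz inequality at each node. Let $\sigma$ be a smooth function with compact support in $\Omega$ that equals one near the origin. Let $\dd R$ denote the Haar probability measure on an orthogonal group.

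\emph{First family.} Let $\iota(\xi)=s_0+L\xi$, where $s_0\in\cS$ and $L:\R^3\to\R^{d_s}$ is linear and small. Consider the fields
\begin{align}
s(x)=\iota\big(\sigma(x)\,R\,(x_1,x_2,1)^\top\big),\qquad R\in O(3),
\end{align}
with the signed measure $\det R\,\dd R$. Any two vectors of $\R^3$ are fixed by a reflection, and composing $R$ with it reverses the sign of $\det R$. Hence every function of the values of $s$ at two points has integral zero, and so does every quadratic polynomial in $\bar\w$.

At the origin, $s=\iota(Re_3)$, $\partial_1s=LRe_1$ and $\partial_2s=LRe_2$, and all other derivatives vanish. For $\phi\in V$, each term of $\dot\phi$ that is not a multiple of some $\partial_1s_i\,\partial_2s_j$ depends on at most two columns of $R$, so it integrates to zero. In the remaining terms, exchanging the first two columns removes the symmetric part. Therefore
\begin{align}
\int\dot\phi\big|_{x=0}\det R\,\dd R
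&=\frac12\int(\iota^*\omega_\phi)_{Re_3}(Re_1,Re_2)\det R\,\dd R\nonumber\\
&=\frac{1}{2|S^2|}\int_{S^2}\iota^*\omega_\phi,
\label{eq: sphere}
\end{align}
where $|S^2|$ is the area of the unit sphere. The last step holds because $(Re_1,Re_2)$ is an orthonormal tangent frame at $Re_3$ with orientation $\det R$. If \cref{eq: sphere} is nonzero for some $\phi$ and $\iota$, we are done.

\emph{Second family.} Otherwise, the integral of each continuous form $\omega_\phi$ over every small affine image of $S^2$ vanishes. The same holds for its mollifications, which are then closed by Stokes' theorem. So $\dd\omega_\phi=0$ in the sense of distributions, in any smooth coordinates. Consequently \cref{eq: rho independence} holds on the box used in the proof of \Cref{thm: ns}(a). Fix $\chi$, $Y$ and $u_3,\ldots,u_d$ in that box, and write $\tilde u=(u_1,u_2)$. On this slice,
\begin{align}
\cT=g(\rho)+\rho\,\psi(\tilde u)
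\label{eq: slice}
\end{align}
for some functions $g$ and $\psi$, and $\chi\cT_\eps$ is nonzero and independent of $\rho$. For a constant density $\rho$ and a fixed small $\delta>0$, consider the fields in the slice with
\begin{align}
\tilde u(x)=\tilde u_0+\delta\,\sigma(x)\,R\,(x_1,x_2)^\top,\qquad R\in O(2).
\end{align}
Let $\nu_\rho$ be the measure $\det R\,\dd R$ on these fields. Any vector of $\R^2$ is fixed by a reflection, so $\nu_\rho$ annihilates every function of the state at one point. By \cref{eq: slice}, the $\nu_\rho$-integral of a quadratic polynomial in $\bar\w$ is thus $\rho^2$ times a number independent of $\rho$. For two densities $\rho_1\ne\rho_2$, the measure $\nu=\rho_1^{-2}\nu_{\rho_1}-\rho_2^{-2}\nu_{\rho_2}$ annihilates all such polynomials. The argument leading to the first line of \cref{eq: sphere}, together with \cref{eq: ns form}, gives $\int\dot\phi|_{x=0}\,\dd\nu_\rho=\delta^2\chi\phi_\eps$, evaluated at $\tilde u_0$. Hence
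\begin{align}
I(0)=(\rho_1^{-2}-\rho_2^{-2})\,\delta^2\chi\,\cT_\eps\neq0,
\end{align}
as required.
\end{proof}

On uniform grids, the right side of \cref{eq: residual} stays bounded away from zero as the mesh is refined. The bound applies to the reconstructed time derivative of any quadratic reduced model on a linear basis, since this is a quadratic polynomial in $\bar\w$. The family of fields and the size of the bound depend on $\cT$. The theorem does not preclude an accurate fit on a narrower set of trajectories, such as those reported in~\cite{SKHW20,QFW22}.

\section{Conclusions}
For polynomial ODEs, the degree of a model can always be lowered to two by adding variables. For pointwise liftings of PDEs of weight at most two with Noetherian coefficients, the best degree that can be guaranteed is three. Jacobian terms are the only cause of the gap. Without them a quadratic lifting exists, which covers inviscid gas dynamics, reaction-diffusion systems, and all one-dimensional systems in the class. With them, existence is undecidable and the minimal lifted dimension has no computable bound. The obstruction is present in multidimensional viscous flow with Sutherland's law or Arrhenius kinetics under Stokes' hypothesis, and it can be avoided by using cubic operators or auxiliary variables that are linear in the gradient. Our constructions are not designed to be small, and we have not addressed the well-posedness of the lifted PDE away from the image of the lifting map. Economical versions of these constructions and the classification of systems of higher weight remain open.

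\end{document}
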